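\documentclass[a4paper,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\renew}{\tilde{\beta}}
\newcommand{\oracle}{\hat{\beta}^{\star}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\begin{frontmatter}
\title{Renewable expectile regression on arbitrary data streams:\\
sharp storage exponents in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A renewable estimator discards each data batch after absorbing it into a summary. We determine how large this summary must be for linear expectile regression when the batches need not follow a common model. Fix the number $p\ge2$ of coefficients, take a level $2/3\le\tau<1$, and ask for an estimate whose loss is at most $1+\eps$ times that of the full-data estimator. For $\eps\le1$ the storage is governed by
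\[
S\asymp(1-\tau)^{-(p-1)/(p+3)}\,\eps^{-p/(p+3)}.
\]
On streams of at most $N$ observations with integer entries bounded by $N$, a deterministic one-pass procedure succeeds with $O(S^{1+\gamma}\log^5N)$ bits, for any fixed $\gamma>0$. Every procedure, randomized or not, needs $\Omega(S/\log S)$ bits once $S$ is large and $N$ exceeds a fixed polynomial in $1/(1-\tau)$ and $1/\eps$. We also find matching exponents for $\eps>1$. They show that, as $\tau\to1$, a summary of a fixed number of words has a worst-case loss ratio no better than that of ordinary least squares, up to logarithms. The bounds concern the storage kept between updates and place no limit on running time.
\end{abstract}

\begin{keyword}
Streaming data \sep Expectile regression \sep Renewable estimation \sep Space complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

When observations arrive faster than they can be archived, a model has to be refitted from the newest batch and a summary of everything before it. Renewable estimation \citep{luo2020} takes as its summary the current estimate and an accumulated Hessian matrix. Its benchmark is the oracle estimator, which is computed from all the raw data. The basic question about any such method is how much must be remembered in order to stay close to the oracle.

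For least squares, one cross-product matrix reproduces the oracle on every stream. Expectile regression (ER), due to \citet{newey1987}, weights positive and negative squared residuals by $\tau$ and $1-\tau$. Levels near $0$ or $1$ are used to measure tail risk \citep{taylor2008}. The weight of an observation now depends on the side of the \emph{final} regression plane on which it lies, and this plane is unknown when the observation is discarded.

\citet{cao2026} introduced a renewable ER estimator, \textbf{ReER}, which stores one vector and one matrix. Their theory concerns batches from a common model, and they argue informally that the method remains reliable when a new batch is unlike the earlier ones. Later work treats abnormal batches, high-dimensional covariates and varying coefficients \citep{caowang2026a,caowang2026b,dong2026}. Lower bounds on memory are known for related tasks, including linear prediction \citep{dagan2019}, support vector machines \citep{andoni2020} and nonparametric regression \citep{quan2022}.

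Two general techniques give summaries that are valid on arbitrary streams. Let $p$ be the number of coefficients, $\eps$ the permitted relative excess loss, and $\kappa\asymp1/(1-\tau)$. The first technique is importance sampling, as developed for other asymmetric losses by \citet{yang2014} and \citet{munteanu2018}. Based on leverage scores, it retains a number of observations at least linear in $\kappa$. The second comes from the approximation of zonoids \citep{bourgain1988,bourgain1989,matousek1996}. \citet{li2023} turned it into nearly optimal streaming sketches of $\ell_q$ and hinge losses in fixed dimension, and \citet{siegel2023} extended it to powers of the positive part and their derivatives. These two papers are the closest to ours. For a fixed level, their methods lead to the order $\eps^{-p/(p+3)}$. However, the errors are measured against the symmetric loss, which can be about $\kappa$ times larger than the expectile loss on the same scale. A direct application therefore costs $(\kappa/\eps)^{2p/(p+5)}$ observations if loss values are approximated, or $(\kappa^2/\eps)^{p/(p+3)}$ if gradients are.

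This paper finds the joint dependence on the level and the accuracy, for every fixed $p\ge2$ and every $\tau\ge2/3$. There are three contributions. First, for $\eps\le1$ we construct a deterministic summary of about
\[
\kappa^{(p-1)/(p+3)}\,\eps^{-p/(p+3)}
\]
weighted observations, up to an arbitrarily small increase in the exponents and logarithms of the stream length. For simple linear regression this is $\kappa^{1/5}\eps^{-2/5}$. Second, we prove that neither exponent can be improved by any procedure, even on two-batch streams of polynomial length. Third, we settle the regime $\eps>1$, where the corresponding order is $(\kappa/\eps)^{(p-1)/(p+3)}$. This regime describes what summaries as small as that of \textbf{ReER} can achieve. The main new tool is a decomposition of half-spaces whose error is measured by the Hessian of the loss at the plane in question (Lemma~\ref{L:decomp}).

Section~\ref{sec:method} defines the problem and the procedure. Section~\ref{sec:theory} states the storage bounds, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the Appendix.

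\section{Methodology}\label{sec:method}

Section~\ref{sub:model} fixes the notation and Section~\ref{sub:caper} describes the procedure. Section~\ref{sub:remarks} compares it with \textbf{ReER} and explains the exponents. Section~\ref{sub:comp} addresses computation.

\subsection{Model and Notations}\label{sub:model}

Batches $\mathcal D_1,\mathcal D_2,\ldots$ consist of observations $(x_i,y_i)\in\R^p\times\R$. No probability model is assumed, and the batch sizes are arbitrary. If there is an intercept, it is one of the $p$ coefficients. After $b$ batches containing $N_b$ observations, the loss is
\[
\loss_b(\beta)=\frac1{N_b}\sum_{i=1}^{N_b}\rho_\tau(y_i-x_i^\top\beta),
\qquad \rho_\tau(r)=\tfrac12|\tau-I(r<0)|\,r^2 .
\]
An oracle estimator $\oracle_b$ is any minimizer of $\loss_b$. We call $\beta$ \emph{$\eps$-accurate} if
\[
\loss_b(\beta)\le(1+\eps)\,\loss_b(\oracle_b).
\]
Changing the sign of $y$ exchanges $\tau$ and $1-\tau$, so we consider upper levels $\tau\ge2/3$. Put
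\[
\kappa=\frac{2\tau-1}{1-\tau}\ge1,\qquad \eta=\frac1\kappa .
\]
Then $\rho_\tau(r)$ is a constant multiple of $\eta r^2+r_+^2$, where $r_+=\max(r,0)$. The two weights have ratio $1+\kappa$, so ordinary least squares is always $\kappa$-accurate. For the remaining range $0<\eps\le\kappa$ define
\begin{equation}\label{eq:S}
S=S(\kappa,\eps)=
\begin{cases}
\kappa^{(p-1)/(p+3)}\,\eps^{-p/(p+3)}, & 0<\eps\le1,\\[2pt]
(\kappa/\eps)^{(p-1)/(p+3)}, & 1\le\eps\le\kappa .
\end{cases}
\end{equation}

A \emph{procedure with $B$ bits} carries a state in $\{0,1\}^B$ from one batch to the next. Its new state and its estimate are arbitrary functions of the old state, the current batch, the batch number and a random seed. The seed is independent of the data and is not counted as storage.

\subsection{CapER: A cap-based summary for Expectile Regression}\label{sub:caper}

Represent an observation of weight $w$ by the vector $z=\sqrt w\,(x^\top,y)^\top\in\R^{p+1}$. For a finite collection $Z$ of such vectors and $\theta\in\R^{p+1}$, let
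\[
H_Z(\theta)=\sum_{z\in Z}\{\eta+I(z^\top\theta>0)\}zz^\top,
\qquad f_Z(\theta)=\theta^\top H_Z(\theta)\theta .
\]
The function $f_Z$ is convex, with gradient $2H_Z(\theta)\theta$. For the full data with unit weights, $f_Z(-\beta,1)$ is proportional to $\loss_b(\beta)$.

Suppose that $\eps\le1$. Approximating the loss to relative error $\eps$ would be wasteful, because a slowly varying error hardly moves the minimizer. We instead compare the variation of the error with the curvature of the loss. For a nonnegative convex $f$ and a segment $I=[\theta,\theta']$, set
\[
D_f(I)=f(\theta)+f(\theta')-2f\Big(\frac{\theta+\theta'}2\Big)+\eps\{f(\theta)+f(\theta')\}.
\]
A nonnegative convex function $g$ is a \emph{$\lambda$-surrogate} for $f$ if
\begin{equation}\label{eq:sur}
|g-f|\le\lambda f\quad\text{everywhere},\qquad
\osc_I(g-f)\le\lambda D_f(I)\quad\text{for every segment }I .
\end{equation}
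Here $\osc_I$ is the maximum over $I$ minus the minimum over $I$. Lemma~\ref{L:sur} shows that surrogates can be added and composed, and that minimizing a $1/4$-surrogate gives an $\eps$-accurate estimate. The following reduction step is the core of the procedure.

\begin{proposition}\label{P:reduce}
Let $p\ge2$ and $\gamma>0$. There is a constant $C=C(p,\gamma)$ with the following property. Let $\kappa\ge1$ and $0<\eps\le1$, and let $Z$ consist of $n\ge\max(S,C)$ weighted observations. Then each weight can be multiplied by $0$, $1$ or $2$ so that at least $n/(C\log n)$ observations are deleted and, for the resulting collection $Z'$, the function $f_{Z'}$ is a $\lambda$-surrogate for $f_Z$ with
\[
\lambda=Cn^{\gamma}\sqrt{S/n}.
\]
\end{proposition}

Algorithm~\ref{alg} places this step in the merge-and-reduce scheme of \citet{bentley1980}. We call the procedure \textbf{CapER}, after the caps of convex bodies used to prove Proposition~\ref{P:reduce}. The proof of Theorem~\ref{T:upper} specifies the block size $m$ and explains how other levels and $\eps>1$ are handled. The matrix $G$ is needed only for other levels.

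\begin{algorithm}[ht]
\caption{CapER for $\tau\ge2/3$ and $\eps\le1$}\label{alg}
\KwIn{Batches $\mathcal D_1,\mathcal D_2,\ldots$; level $\tau$; accuracy $\eps$; block size $m$.}
\KwOut{An estimate $\renew_b$ after each batch.}
Start with $G=0$, an empty buffer and no blocks\;
\For{$b=1,2,\ldots$}{
 \For{each observation $z=(x^\top,y)^\top$ of $\mathcal D_b$}{
  Add $zz^\top$ to $G$ and put $z$ in the buffer\;
  If the buffer holds $m$ observations, move them to a new block of rank $0$\;
  \While{two blocks have the same rank $j$}{
   Merge them and apply Proposition~\ref{P:reduce} until at most $m$ observations remain\;
   Give the result rank $j+1$\;}
 }
 Let $\renew_b$ minimize $f_Z(-\beta,1)$, where $Z$ is the union of the buffer and the blocks\;
}
\end{algorithm}

\subsection{Some remarks}\label{sub:remarks}

\textbf{ReER} fixes the Hessian weight of an observation once its batch has been processed. On heterogeneous streams this can be worse than ignoring the asymmetry altogether. Consider simple linear regression and write $w=\tau/(1-\tau)$. Let the first batch be the points $(0,0)$ and $(1,1+\delta)$. Let the second be $k=\lceil w\rceil$ copies of $(1,1)$, and let the third be the point $(T,0)$. The first batch is interpolated and receives weight $\tau$. The second has negative residuals before and after its update, and receives weight $1-\tau$. As $\delta\downarrow0$ and $T\to\infty$, the final fitted values at $0$ and $1$ both tend to $(w+k)/(2w+k)\le3/4$. In units of $(1-\tau)/2$, the limiting total loss of \textbf{ReER} is at least $wk/16$, while that of the line $1-x/T$ is $1$. The worst-case loss ratio of \textbf{ReER} is thus at least $w^2/16$. That of least squares is at most $w$.

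The exponents in \eqref{eq:S} have a geometric meaning. Place $k^{p-1}$ clusters of unit size and unit mass along a concave paraboloid. A regression plane can cut any one cluster while passing above all the others. The others then have residuals of order at most $k^2$ and contribute about $\eta k^{p+3}$ to the loss. If $k^{p+3}\le\kappa$, they do not mask the selected cluster. Hence $\kappa^{(p-1)/(p+3)}$ clusters must be remembered separately, each at a cost of $\eps^{-p/(p+3)}$. The upper bound says that no data set is essentially harder than this one.

\subsection{Computation complexity}\label{sub:comp}

Proposition~\ref{P:reduce} is proved by a counting argument. The multipliers can be found by exhaustive search: for rational inputs, \eqref{eq:sur} is a first-order statement over the reals and is decidable. We make no claim that this search is fast, and its work space is not counted. The role of \textbf{CapER} is to establish how much information has to be retained.

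\section{Storage Properties}\label{sec:theory}

We use two conditions. The second is needed only to count storage in bits.

\begin{enumerate}[label=(C\arabic*)]
\item The dimension $p\ge2$ is fixed, $2/3\le\tau<1$ and $0<\eps\le\kappa$. The stream has at most $N$ observations, where $N\ge3$ is known.
\item All covariates and responses are integers of absolute value at most $N$.
\end{enumerate}

\begin{theorem}[Sufficient storage]\label{T:upper}
Assume (C1) and let $\gamma>0$. There are a constant $C=C(p,\gamma)$ and a deterministic procedure that retains one $(p+1)\times(p+1)$ matrix and at most
\[
CS^{1+\gamma}\log^4N
\]
weighted observations. On every stream and after every batch, it provides an $\eps$-accurate estimate at each level in $[1-\tau,\tau]$. Under (C2) it uses at most $CS^{1+\gamma}\log^5N$ bits.
\end{theorem}

\begin{theorem}[Necessary storage]\label{T:lower}
There are constants $c,C>0$, depending only on $p$, with the following property. Assume (C1), $S\ge C$ and $N\ge(2\kappa+1/\eps)^C$. Suppose that a procedure with $B$ bits is $\eps$-accurate at level $\tau$ with probability at least $2/3$, on each two-batch stream that has an intercept and satisfies (C1)--(C2). Then
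\[
B\ge cS/\log S .
\]
If the procedure is deterministic, then $B\ge cS$.
\end{theorem}

The first consequence applies to \textbf{ReER} and to any other method that keeps a fixed number of quantities, each with $O(\log N)$ bits. Recall that least squares has loss ratio at most $1+\kappa$.

\begin{corollary}[Small summaries]\label{C:small}
Let $p\ge2$ and $\tau\ge2/3$. There are $c,C>0$, depending only on $p$, such that the following holds for $N\ge(3\kappa)^C$. If a procedure with $B\ge2$ bits is $\eps$-accurate with probability at least $2/3$ on each stream of length at most $N$ satisfying (C2), then
\[
1+\eps\ge c\,\kappa\,(B\log B)^{-(p+3)/(p-1)} .
\]
\end{corollary}

The next consequence is oracle equivalence with sublinear storage, whatever the order of the data and the differences between batches.

\begin{corollary}[Oracle equivalence]\label{C:oracle}
Fix $p\ge2$, $\tau\in(0,1)$ and $\gamma>0$. Consider random streams of known length $N=N_b\to\infty$. Suppose that $\loss_b(\oracle_b)$ and $1/\lambda_{\min}(N^{-1}\sum_ix_ix_i^\top)$ are $O_p(1)$. Then a summary of $O(N^{p/(p+3)+\gamma})$ weighted observations and one matrix achieves $\sqrt N(\renew_b-\oracle_b)\xrightarrow{p}0$.
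\end{corollary}

Finally, ER has a storage advantage over quantile regression at the same extreme level. With $\eps=1$, Theorem~\ref{T:upper} has exponent $(p-1)/(p+3)$ in $\kappa$. The check loss requires a larger one.

\begin{corollary}[Quantile regression]\label{C:qr}
Let $p\ge2$. There are $c,C>0$, depending only on $p$, such that the following holds for $\kappa\ge C$ and $N\ge\kappa^C$. Suppose that a procedure minimizes the check loss at level $\tau$ to within a factor $2$, with probability at least $2/3$ on each stream of length at most $N$ satisfying (C2). Then it uses at least $c\kappa^{(p-1)/(p+1)}/\log\kappa$ bits.
\end{corollary}

\section{Conclusion and Discussion}\label{sec:discussion}

For fixed $p\ge2$ and levels outside $(1/3,2/3)$, Theorems~\ref{T:upper} and~\ref{T:lower} identify the exponents of the storage that renewable ER needs on arbitrary streams. The requirement grows polynomially as the level becomes extreme, but more slowly than the ratio of the two weights. The lower bound is a worst-case statement and does not conflict with results for batches from a common model.

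Several questions remain. Our bounds differ by the factor $S^\gamma$ and by logarithms, and we do not know whether $S^\gamma$ can be removed. The constants depend on $p$, so growing dimension is not covered. We have also not given an efficient implementation of the reduction step, which would be needed before the procedure could be tested on data.

\appendix
\section{Technical Proofs}

Finite sets of points may contain repetitions, and $|V|$ counts them. For vectors, $|\cdot|$ is the Euclidean norm. The symbol $c_p$ denotes constants that depend only on $p$. In the proof of the upper bound, $C$ may also depend on $\gamma$. We write
\[
\nu=\frac{p+3}{p-1}\le5 .
\]

\subsection{Lemma~\ref{L:sur} and technical proofs}

\begin{lemma}\label{L:sur}
Let $0<\eps\le1$ and $\kappa\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If each $g_j$ is a $\lambda$-surrogate for $f_j$, then $\sum_jg_j$ is a $\lambda$-surrogate for $\sum_jf_j$.
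\item If $g$ is a $\lambda$-surrogate for $f$ and $g'$ is a $\lambda'$-surrogate for $g$, then $g'$ is a $\lambda''$-surrogate for $f$, where $1+3\lambda''=(1+3\lambda)(1+3\lambda')$.
\item Let $g$ be a $1/4$-surrogate for $f$. If $\tilde\theta$ and $\hat\theta$ minimize $g$ and $f$ over the same convex set, then $f(\tilde\theta)\le(1+\eps)f(\hat\theta)$.
\item Write $\|u\|_\theta^2=u^\top H_Z(\theta)u$. Suppose that
\begin{equation}\label{eq:local}
|u^\top\{H_{Z'}(\theta)-H_Z(\theta)\}\theta|\le\alpha\|u\|_\theta\|\theta\|_\theta
\qquad\text{for all }u,\theta .
\end{equation}
Then $f_{Z'}$ is a $\lambda$-surrogate for $f_Z$ with $\lambda=\alpha\sqrt{10\log(2\kappa)/\eps}$.
\end{enumerate}
\end{lemma}

Part (a) holds because $D_f$ is linear in $f$. Part (b) follows from the triangle inequality, since \eqref{eq:sur} gives $g\le(1+\lambda)f$ and $D_g\le(1+3\lambda)D_f$.

For (c), let $e=f(\tilde\theta)-f(\hat\theta)$ and $I=[\hat\theta,\tilde\theta]$. Since $g(\tilde\theta)\le g(\hat\theta)$, we have $e\le\osc_I(g-f)$. The value of $f$ at the midpoint is at least $f(\hat\theta)$, so $D_f(I)\le2e+2\eps f(\hat\theta)$. Hence $e\le e/2+\eps f(\hat\theta)/2$, as required.

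For (d), write $f=f_Z$. The choice $u=\theta$ gives $|f_{Z'}-f|\le\alpha f$. Now let $u=\theta'-\theta$, $\theta_s=\theta+su$, $\Sigma=f(\theta)+f(\theta')$ and $\Delta=\Sigma-2f(\theta_{1/2})$. Integrating the second derivative of $s\mapsto f(\theta_s)$ gives
\[
\Delta=2\int_0^1\min(s,1-s)\,\|u\|_{\theta_s}^2\,ds .
\]
The values of $\|u\|_{\theta_s}^2$ differ by a factor of at most $1+\kappa\le2\kappa$, so all of them are at most $4\kappa\Delta$. Therefore $\int_0^1\{\min(s,1-s)+1/\kappa\}\|u\|_{\theta_s}^2ds\le5\Delta$. By the Cauchy--Schwarz inequality, $\int_0^1\|u\|_{\theta_s}ds\le\sqrt{10\Delta\log(2\kappa)}$. Also $\|\theta_s\|_{\theta_s}^2=f(\theta_s)\le\Sigma$. Integrating \eqref{eq:local} along $I=[\theta,\theta']$ yields
\[
\osc_I(f_{Z'}-f)\le2\alpha\sqrt{10\log(2\kappa)}\,\sqrt{\Delta\Sigma}\le\lambda(\Delta+\eps\Sigma)=\lambda D_f(I).
\]

\subsection{Lemmas~\ref{L:cells}--\ref{L:caps} and technical proofs}

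In this subsection and the next, $\theta$ and $u$ are affine functions on $\R^p$, and $|u|$ is the norm of the coefficient vector. For a finite set $V$ put
\[
\sigma(V,\theta)=|V|\max_{x\in V}\theta(x)^2 .
\]
We say that $\theta$ \emph{splits} a set if it takes both a positive and a nonpositive value there.

By John's theorem, there are affine coordinates in which $V$ lies in the unit ball and $\conv V$ contains a ball of radius $1/p$ of its affine hull. We call this \emph{standard position}. In these coordinates every $\theta$ agrees on $V$ with an affine function that satisfies
\begin{equation}\label{eq:john}
|\nabla\theta|\le p\max_V|\theta| .
\end{equation}
We use this representative whenever only the values on $V$ matter.

The first lemma is a form of the partition used by \citet{matousek1996}.

\begin{lemma}\label{L:cells}
Let $U\subset\R^p$ be finite and nonempty, and let $m>1$. Then $U$ can be partitioned into at most $c_pm\log(2|U|)$ cells so that, for every $\theta$, the union $E$ of the cells split by $\theta$ satisfies
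\[
\sum_{x\in E}\theta(x)^2\le c_pm^{-3/p}\sigma(U,\theta).
\]
If $|U|\le2m$, the cells are singletons and $E$ is empty.
\end{lemma}

We use the partition theorem of \citet[Theorem~3.1]{matousek1992}. For integers $2\le s<n$, any $n$ points of $\R^p$ can be partitioned into classes with sizes in $[s,2s)$ so that every half-space splits at most $c_p(n/s)^{1-1/p}$ classes. Repeated points are allowed, since a small perturbation preserves all subsets cut out by half-spaces.

Put $U$ in standard position. Suppose that $n>2m$ points are still unassigned, and apply the theorem to them with $s=\lfloor n/m\rfloor$. There are between $m/2$ and $2m$ classes. Integrate the number of split classes over the half-spaces $\{x_k>b\}$, $-1\le b\le1$, and sum over $k$. This shows that the diameters of the classes add up to at most $c_pm^{1-1/p}$. At least half of the classes therefore have diameter at most $c_pm^{-1/p}$, and they contain at least $n/4$ points. Declare them cells and repeat with the other points. When at most $2m$ points remain, make them singletons.

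There are $O(\log(2|U|))$ rounds. In a round that starts with $n$ points, the split cells contain at most $c_pnm^{-1/p}$ points. By \eqref{eq:john}, $|\theta|\le c_pm^{-1/p}\max_U|\theta|$ on these cells. Summing over the geometrically decreasing values of $n$ proves the lemma.

The second lemma is a version of the economical cap covering \citep{barany1988,arya2017}. We include a proof of the form needed here.

\begin{lemma}\label{L:cover}
Let $K$ be a nonempty compact convex subset of the unit ball of $\R^p$, $p\ge2$, and let $0<h\le1$. Let $O$ be the open $2h$-neighbourhood of $K$. Then the closed $h$-neighbourhood of $K$ is covered by at most $c_ph^{-(p-1)/2}$ subsets of $O$ with the following property. If an affine function is nonnegative on $O$, its supremum on each subset is at most three times its infimum there.
\end{lemma}

Let $\Phi$ be the universal self-concordant barrier of $O$ \citep[Chapter~2]{nesterov1994}. Its Hessian is positive definite. Write $|v|_x^2=v^\top\nabla^2\Phi(x)v$ and $\mathcal E(x,r)=\{x':|x'-x|_x<r\}$. We use three standard properties, valid for all $x\in O$:
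\begin{enumerate}[label=(\roman*)]
\item $\mathcal E(x,1)\subset O$;
\item if $x'\in\mathcal E(x,r)$ and $r<1$, then $(1-r)|v|_x\le|v|_{x'}\le|v|_x/(1-r)$ for all $v$;
\item $\nabla\Phi(x)^\top(x'-x)\le c_p$ for all $x'\in O$.
\end{enumerate}

Let $O_s$ be the set of points of $O$ whose distance from $\partial O$ lies in $[s,2s]$. Since $O$ is convex and lies in a ball of radius $3$, we have $\vol(O_s)\le c_ps$. By (iii), the injective map $\nabla\Phi$ sends $O_s$ into a ball of radius $c_p/s$. Hence
\[
\int_{O_s}\sqrt{\det\nabla^2\Phi}\le\Big\{\vol(O_s)\int_{O_s}\det\nabla^2\Phi\Big\}^{1/2}\le c_ps^{-(p-1)/2}.
\]
Summing over dyadic $s$, the integral of $\sqrt{\det\nabla^2\Phi}$ over the points at distance at least $h/2$ from $\partial O$ is at most $c_ph^{-(p-1)/2}$.

Let $x$ be within $h$ of $K$. By (i) and convexity, $\mathcal E(x,1/10)$ stays at distance at least $h/2$ from $\partial O$. By (ii), it contributes at least $1/c_p$ to the integral. A maximal disjoint family $\mathcal E(x_j,1/10)$ of such ellipsoids thus has at most $c_ph^{-(p-1)/2}$ members. Every other such ellipsoid $\mathcal E(x,1/10)$ meets one of them, and (ii) then gives $|x-x_j|_{x_j}\le0.1+0.1/0.81<1/2$. So the sets $\mathcal E(x_j,1/2)$ form a cover. By (i), an affine function $g\ge0$ on $O$ takes values between $g(x_j)/2$ and $3g(x_j)/2$ on $\mathcal E(x_j,1/2)$. This proves the lemma.

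\begin{lemma}\label{L:caps}
There is $C_0=C_0(p)\ge1$ such that for every $R\ge2$ there is $t=t(p,R)\in(0,1)$ with the following property. Let $U\subseteq V$ be finite subsets of $\R^p$. Call $\theta$ \emph{shallow} if it is positive at fewer than $2t|V|$ points of $U$. Then $U$ can be partitioned into at most $C_0R$ parts so that
\[
\sigma(U',\theta)\le C_0R^{-\nu}\sigma(V,\theta)
\]
whenever $\theta$ is shallow and is positive somewhere on the part $U'$.
\end{lemma}

We require $t\le1/(2R)$. If $|V|<R$, a shallow function is then positive nowhere on $U$, and there is nothing to prove. Otherwise put $V$ in standard position and let $h=R^{-2/(p-1)}$, so that $h^2/R=R^{-\nu}$. Let $K$ be the set of points of the unit ball at which all shallow functions are nonpositive. Let $U_0$ consist of the points of $U$ at distance more than $h$ from $K$. If $K$ is empty, let $U_0=U$.

Cover the unit ball by at most $c_ph^{-p}$ compact convex subsets of diameter at most $h$. A subset that meets $U_0$ is disjoint from $K$. By compactness and Helly's theorem, it is covered by at most $p+1$ half-spaces $\{\theta>0\}$ with $\theta$ shallow. Hence $|U_0|\le c_ph^{-p}t|V|$. Choose $t$ so that this is at most $R^{-\nu}|V|$. Then $U_0$ can be taken as one part.

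Distribute the other points among the at most $c_pR$ sets of Lemma~\ref{L:cover}. Subdivide the resulting groups into parts of at most $\lceil|V|/R\rceil\le2|V|/R$ points, which adds at most $R$ parts. Let $\theta$ be shallow and satisfy \eqref{eq:john}. The function $g=2h|\nabla\theta|-\theta$ is nonnegative on $O$. If $\theta$ is positive at a point of the part $U'$, then $g<2h|\nabla\theta|$ there, and so $0\le g\le6h|\nabla\theta|$ on all of $U'$. Thus $\max_{U'}|\theta|\le4ph\max_V|\theta|$, and $\sigma(U',\theta)\le32p^2R^{-\nu}\sigma(V,\theta)$.

\subsection{Lemma~\ref{L:decomp} and technical proofs}

\begin{lemma}\label{L:decomp}
Let $\gamma>0$ and $\kappa\ge1$. Let $P$ consist of $n$ points of $[-1,1]^p$, let $1\le M\le n$, and put $Y=\kappa M^{-\nu}$. For $A\subseteq P$ write
\[
\|u\|_A^2=\frac n\kappa|u|^2+\sum_{x\in A}u(x)^2 .
\]
There is a family $\mathcal Q$ of at most $C(\kappa n)^\gamma M$ subsets of $P$ with the following property. Every set $A$ cut from $P$ by an open half-space is a disjoint union of members of $\mathcal Q$ and a remainder $E_A$ such that
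\begin{equation}\label{eq:decomp}
\sum_{x\in E_A}\theta(x)^2u(x)^2\le Cn^\gamma\big(Y+Y^{(p-1)/p}\big)\,\|\theta\|_A^2\,\|u\|_A^2
\end{equation}
for all $u$ and all $\theta$ with $\{x\in P:\theta(x)>0\}=A$.
\end{lemma}

We build a tree of subsets of $P$. If a half-space contains a fixed fraction of a node, we will apply Lemma~\ref{L:cells} to that node. Otherwise we will pass to smaller nodes by Lemma~\ref{L:caps}.

\medskip\noindent\emph{Step 1: the tree.}
Choose $R\ge2$ with $2C_0\le R^{\gamma/2}$, and take $t$ from Lemma~\ref{L:caps}. A constant $\zeta\in(0,1)$ is chosen in Step~2. Let $L=\lceil\log_RM\rceil$ and $m_\ell=M/R^\ell$. For nonempty $T\subseteq P$, let $\hat T$ be the closed $\kappa^{-1/2}$-neighbourhood of $\conv T$.

The root is $P$, at level $0$. Nodes at level $L$ are leaves. A node $V$ at level $\ell<L$ is treated as follows.
\begin{enumerate}[label=(\arabic*)]
\item As long as possible, remove from the remaining points a subset $T$ with $|T|\ge t|V|$ and $\vol(\hat T)\le\zeta\vol(\hat V)$. These subsets, at most $1/t$ in number, are the \emph{thin children} of $V$ and have level $\ell$. The points left over form the \emph{core} $V^\circ$.
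\item If $V^\circ$ is nonempty, apply Lemma~\ref{L:cells} to it with $m=m_\ell$, and add the cells to $\mathcal Q$.
\item Apply Lemma~\ref{L:caps} to $V^\circ\subseteq V$. The nonempty parts are the \emph{cap children} of $V$ and have level $\ell+1$.
\end{enumerate}

\noindent\emph{Step 2: the size of $\mathcal Q$.}
All volumes $\vol(\hat T)$ lie between $\kappa^{-p/2}/c_p$ and $c_p$. A path from the root therefore contains at most $J=c_p\log(2\kappa)/\log(1/\zeta)$ thin steps. Choose $\zeta=\zeta(p,\gamma)$ so small that $(2/t)^J\le(2\kappa)^\gamma$. For $\ell\le L$ we have $(2C_0)^\ell\le(Rn)^{\gamma/2}$. The number of nodes at level $\ell$ is thus at most
\[
\sum_{0\le j\le J}2^{\ell+j}(C_0R)^\ell t^{-j}\le C\kappa^\gamma n^{\gamma/2}R^\ell .
\]
Each contributes at most $c_pMR^{-\ell}\log(2n)$ cells. Summing over $\ell<L$ gives $|\mathcal Q|\le C(\kappa n)^\gamma M$.

\medskip\noindent\emph{Step 3: the decomposition of $A$.}
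Visit the root, and treat each visited node $V$ as follows. If $V\cap A$ is empty, do nothing. If $V$ has level $L$, put $V\cap A$ into $E_A$. Otherwise visit the thin children and examine the core.
\begin{itemize}
\item If $|V^\circ\cap A|<2t|V|$, visit the cap children.
\item If $|V^\circ\cap A|\ge2t|V|$, call $V$ \emph{deep}. Select the cells of $V^\circ$ that lie inside $A$, and put the rest of $V^\circ\cap A$ into $E_A$.
\end{itemize}
This depends only on $A$. The sets $V^\circ\cap A$ for deep nodes, together with the sets $V\cap A$ for visited nodes of level $L$, partition $A$. So $A$ is the disjoint union of the selected cells and $E_A$.

Let $\theta$ cut out $A$. At the root, $\sigma(P,\theta)\le(p+1)n|\theta|^2\le(p+1)\kappa\|\theta\|_A^2$. A thin step does not increase $\sigma$, and a cap step is taken only when $\theta$ is shallow. By Lemma~\ref{L:caps}, every visited node of level $\ell$ that meets $A$ satisfies
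\begin{equation}\label{eq:decay}
\sigma(V,\theta)\le Cn^{\gamma}\kappa R^{-\nu\ell}\|\theta\|_A^2 .
\end{equation}

\noindent\emph{Step 4: deep nodes.}
Let $V$ be deep and $W=V^\circ\cap A$. We claim that every affine $u$ satisfies
\begin{equation}\label{eq:deep}
\sigma(V,u)\le Ce_W(u),\qquad\text{where } e_W(u)=\sum_{x\in W}\big\{u(x)^2+|u|^2/\kappa\big\}.
\end{equation}
Let $T$ consist of the $\lceil|W|/2\rceil$ points of $W$ at which $|u(x)|$ is smallest. Then $|T|\ge t|V|$ and $T\subseteq V^\circ$. Since no further thin child could be removed, $\vol(\hat T)>\zeta\vol(\hat V)$.

Let $a=\max_{x\in\hat T}|u(x)|$. Pass temporarily to affine coordinates in which $\hat V$ lies between concentric balls of radii $1/p$ and $1$. Unless $u$ is constant, $\hat T$ lies in a slab of width $2a/|\nabla u|$. The volume bound therefore gives $|\nabla u|\le c_pa/\zeta$, and hence $\max_{x\in V}|u(x)|\le c_pa/\zeta$. In the original coordinates,
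\[
a^2\le2\max_{x\in T}u(x)^2+2|u|^2/\kappa\le4e_W(u)/|W| .
\]
Since $|W|\ge2t|V|$, this proves \eqref{eq:deep}.

\medskip\noindent\emph{Step 5: the remainder.}
Let $V$ be a deep node of level $\ell$. Combine \eqref{eq:decay} with \eqref{eq:deep} for $u=\theta$, noting that $e_W(\theta)\le\|\theta\|_A^2$. Since $\min(1,s)\le s^{(p-1)/p}$,
\[
\sigma(V,\theta)\le Cn^\gamma\min(1,\kappa R^{-\nu\ell})\|\theta\|_A^2
\le Cn^\gamma\kappa^{(p-1)/p}R^{-\ell(p+3)/p}\|\theta\|_A^2 .
\]
The points that the core of $V$ puts into $E_A$ lie in split cells, and there are none unless $|V|\ge m_\ell$. By Lemma~\ref{L:cells} and \eqref{eq:deep}, their contribution to the left side of \eqref{eq:decomp} is at most
\[
c_pm_\ell^{-3/p}\sigma(V,\theta)\frac{\sigma(V,u)}{|V|}
\le Cm_\ell^{-(p+3)/p}\sigma(V,\theta)\,e_W(u)
\le Cn^\gamma Y^{(p-1)/p}\|\theta\|_A^2\,e_W(u).
\]
The last bound does not depend on $\ell$.

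For a visited node of level $L$, put $W=V\cap A$. By \eqref{eq:decay} and $R^L\ge M$, it contributes at most $\sigma(V,\theta)e_W(u)\le Cn^\gamma Y\|\theta\|_A^2e_W(u)$. All the sets $W$ are disjoint subsets of $A$, so $\sum_We_W(u)\le\|u\|_A^2$. This proves \eqref{eq:decomp}.

\subsection{Technical proofs of Proposition~\ref{P:reduce}}

We use the partial colouring argument of \citet{beck1981}. It suffices to treat $\gamma<1/10$ and to obtain $n^{22\gamma}$ in place of $n^\gamma$. Put $Y_0=\kappa n^{-\nu}$. Since $n\ge S$ and $\eps\le1$,
\begin{equation}\label{eq:Y0}
Y_0\le1,\qquad\kappa\le n^5,\qquad
n^{-5/2}\le Y_0^{(p-1)/p}=\eps(S/n)^{(p+3)/p}\le\eps S/n .
\end{equation}
By Lemma~\ref{L:sur}(d), it is enough to prove \eqref{eq:local} with $\alpha=Cn^{21\gamma}\sqrt{\eps S/n}$. By \eqref{eq:Y0}, any contribution of size $Cn^{-2}$ to $\alpha$ can be absorbed.

\medskip\noindent\emph{Step 1: normalization.}
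Inequality \eqref{eq:local} is invariant under linear changes of variables. We may thus assume that $\sum_iz_iz_i^\top$ is a coordinate projection and that $u$ and $\theta$ lie in its range. Then $|u||\theta|\le n^5\|u\|_\theta\|\theta\|_\theta$.

If at least half of the vectors satisfy $\|z_i\|_\infty\le n^{-4}$, delete them. This changes $H_Z(\theta)$ by at most $Cn^{-7}$ in norm, so \eqref{eq:local} holds with $Cn^{-2}$ and we are done.

Otherwise, classify the vectors with $n^{-4}<\|z_i\|_\infty\le1$ by the position, sign and dyadic size of their largest coordinate. Some class has $n'\ge n/(C\log n)$ members. After a signed permutation of the coordinates, they take the form
\[
z_i=a_i(1,v_i),\qquad v_i\in[-1,1]^p,\qquad a\le a_i\le2a,\qquad n'a^2\le1 .
\]
Let $P$ be the set of these $v_i$, and identify $u\in\R^{p+1}$ with the affine function $v\mapsto u^\top(1,v)$. For $A=\{v\in P:\theta(v)>0\}$, the norm of Lemma~\ref{L:decomp} satisfies $a^2\|u\|_A^2\le\|u\|_\theta^2$.

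Apply that lemma with $M=n^{1-7\gamma}$, which is at most $n'$ for $n\ge C$. Then $|\mathcal Q|\le Cn^{1-\gamma}$ and $Y\le n^{35\gamma}Y_0$. Using \eqref{eq:Y0},
\begin{equation}\label{eq:var}
\sum_{v_i\in E_A}(z_i^\top\theta)^2(z_i^\top u)^2\le Cn^{41\gamma}\,\frac{\eps S}{n}\,\|\theta\|_\theta^2\|u\|_\theta^2 .
\end{equation}

\noindent\emph{Step 2: signs.}
There are at most $(n+1)^{p+1}$ sets $A$. For each of them, the vectors $\big((z_i^\top\theta)(z_i^\top u)\big)_{v_i\in E_A}$ lie in a space of dimension at most $(p+1)^2$. Apply Hoeffding's inequality to an orthonormal basis of each space. It follows that at least half of the sign vectors $s\in\{-1,1\}^{n'}$ satisfy
\begin{equation}\label{eq:signs}
\Big|\sum_{v_i\in E_A}s_i(z_i^\top\theta)(z_i^\top u)\Big|
\le C\sqrt{\log n}\,\Big\{\sum_{v_i\in E_A}(z_i^\top\theta)^2(z_i^\top u)^2\Big\}^{1/2}
\end{equation}
for all $A$, $\theta$ and $u$.

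For each $Q\in\mathcal Q\cup\{P\}$, the entries of $\sum_{v_i\in Q}s_iz_iz_i^\top$ lie in $[-1,1]$. Round them to multiples of $n^{-8}$. For $n\ge C$, the number of possible outcomes is at most $\exp(Cn^{1-\gamma}\log n)\le2^{n'/10}$. So at least $2^{0.9n'-1}$ sign vectors satisfy \eqref{eq:signs} and have the same outcome. A Hamming ball of radius $n'/4$ has at most $2^{0.82n'}$ elements. Hence two of these vectors, $s$ and $s'$, differ in more than $n'/4$ places.

Put $\xi=(s-s')/2$, exchanging $s$ and $s'$ if necessary so that at least $n'/8$ entries equal $-1$. Multiply the weights in the chosen class by $1+\xi_i$, and leave the other weights unchanged.

\medskip\noindent\emph{Step 3: the error.}
We have
\[
H_{Z'}(\theta)-H_Z(\theta)=\eta\sum_{v_i\in P}\xi_iz_iz_i^\top+\sum_{v_i\in A}\xi_iz_iz_i^\top .
\]
Split the second sum according to Lemma~\ref{L:decomp}. The sums over $P$ and over members of $\mathcal Q$ are at most $n+1$ matrices, each of norm at most $Cn^{-8}$. They contribute $Cn^{-2}$ to $\alpha$. By \eqref{eq:var} and \eqref{eq:signs}, the sum over $E_A$ contributes at most $Cn^{21\gamma}\sqrt{\eps S/n}$. This proves the proposition.

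\subsection{Technical proofs of Theorem~\ref{T:upper} (Sufficient storage)}

We may assume that $\gamma\le1/2$. First let $\eps\le1$. Run Algorithm~\ref{alg} with $m=\lceil C_1(S\log^2N)^{1+\gamma}\rceil$, using Proposition~\ref{P:reduce} with exponent $\gamma/5$. Each merge needs at most $C\log m$ reductions, each applied to between $m$ and $2m$ observations. Ranks do not exceed $\log_2N$. The values of $\lambda$ accumulated over all ranks thus add up to at most
\[
C\,(\log N)(\log m)\,m^{\gamma/5}\sqrt{S/m}.
\]
Since $(1+\gamma)(1/2-\gamma/5)>1/2$, this is at most $1/10$ when $C_1=C_1(p,\gamma)$ is large.

By Lemma~\ref{L:sur}(a,b) and induction on the rank, the stored loss is at all times a surrogate for the full loss, with parameter at most $(e^{0.3}-1)/3<1/4$. Lemma~\ref{L:sur}(c), applied to the set of vectors $(-\beta,1)$, shows that $\renew_b$ is $\eps$-accurate.

At a level in $(1/2,\tau)$, the loss is proportional to the loss at level $\tau$ plus a nonnegative multiple of $\theta^\top G\theta$. Add the same term to the stored loss and use Lemma~\ref{L:sur}(a,c). At level $1/2$, the matrix $G$ gives the exact solution. Levels below $1/2$ are handled by a second copy of the blocks and buffer, run on the responses $-y_i$.

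At most $2m(\log_2N+2)\le CS^{1+\gamma}\log^4N$ observations are stored. Each weight is $2^j$ with $j\le N$, because every reduction deletes an observation. Under (C2), an observation together with its exponent $j$ takes $O(\log N)$ bits, and so does $G$.

Now let $1<\eps\le\kappa$. Run the procedure above with accuracy $1$ and with $\kappa'=2\kappa/(1+\eps)\in[1,\kappa]$ in place of $\kappa$. Then $S(\kappa',1)\le2S(\kappa,\eps)$. All levels covered by this run have loss ratio at most $2$. At a more extreme level, with parameter $\kappa''\in(\kappa',\kappa]$, report the estimate for $\kappa'$. The functions $r^2/\kappa''+r_+^2$ and $r^2/\kappa'+r_+^2$ differ by a factor between $1$ and $\kappa/\kappa'$. The loss ratio is therefore at most $2\kappa/\kappa'=1+\eps$.

\subsection{Technical proofs of Theorem~\ref{T:lower} (Necessary storage)}

Here $c$ and $C$ depend only on $p$. We write an observation as $(x,y)\in\R^{p-1}\times\R$, omitting the intercept column, and use the loss $\eta r^2+r_+^2$. Points in convex position were used for a streaming lower bound by \citet{munteanu2018}. The packing inside each cluster in Step~4 is of the kind used by \citet{bourgain1989}, \citet{li2023} and \citet{siegelxu2024}.

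\medskip\noindent\emph{Step 1: counting.}
Suppose that $\mathcal I$ is a family of first batches and $\mathcal J$ a family of second batches with the following separation property. For any two members of $\mathcal I$, there is a member of $\mathcal J$ after which no estimate is $\eps$-accurate for both. A deterministic procedure must then have $B\ge\log_2|\mathcal I|$.

For a randomized procedure, take $k_0=O(\log(2|\mathcal J|))$ independent seeds. Fix a first batch. By Hoeffding's inequality, with probability at least $1/2$, a strict majority of the $k_0$ runs is accurate for every second batch. Some choice of seeds therefore has this property for at least half of $\mathcal I$. Two such first batches cannot produce the same $k_0$ states, since two strict majorities intersect. Hence
\begin{equation}\label{eq:count}
B\ge c\,\frac{\log_2|\mathcal I|-1}{\log(2|\mathcal J|)} .
\end{equation}
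It remains to construct such families with $\log|\mathcal I|\ge cS$ and $\log|\mathcal J|\le C\log S$.

\medskip\noindent\emph{Step 2: clusters.}
For $v\in\R^{p-1}$ define the shear
\[
T_v(x,y)=(x+v,\ y-|v|^2-2v^\top x).
\]
Shears map regression planes to regression planes and preserve residuals. They also satisfy $T_vT_{v'}=T_{v+v'}$. For each $v\in\{D,2D,\ldots,kD\}^{p-1}$, the first batch will have a cluster of unit mass in $T_v([-1,1]^p)$.

To examine cluster $v$, apply $T_{-v}$ and write planes as $y=a^\top x+b$, with parameter $\vartheta=(a,b)$. The other clusters become subsets of $T_e([-1,1]^p)$ with $D\le|e|\le\sqrt p\,Dk$. The residual at $T_e(x,y)$ is
\[
-|e|^2-2e^\top x+y-a^\top(x+e)-b .
\]
Let $A_0=A_0(p)\ge1$ be the constant fixed in Step~4. Choose the integer $D=D(p)$ so large that all these residuals are negative whenever $|\vartheta|\le A_0$. Their size is at most $Ck^2$, and the covariates have size at most $Ck$. On the ball $|\vartheta|\le A_0$, the other clusters therefore contribute a convex quadratic whose value, gradient and Hessian are bounded by
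\begin{equation}\label{eq:back}
C\eta k^{p+3}.
\end{equation}

Let $\eps_0=\eps_0(p)\in(0,1)$ be the constant fixed in Step~5.

\medskip\noindent\emph{Step 3: the case $\eps\ge\eps_0$.}
Take $k=\lfloor\{c\kappa/(1+\eps)\}^{1/(p+3)}\rfloor$ with $c$ small. Then $k^{p-1}\asymp S$, since $S$ is large. Let $e_1$ be the first coordinate vector. For signs $s_v\in\{-1,1\}$, the first batch consists of the points $T_v(s_ve_1,1)$. The second batch indexed by $v$ consists of $\lceil\kappa\rceil$ copies of $T_v(0,0)$.

Suppose that $s_v\ne s_v'$, and use the second batch $v$. For the signs $s$, the plane $(a,b)=(s_ve_1,0)$ has zero residual on cluster $v$ and on the second batch. So the optimal total loss is at most \eqref{eq:back}, and the same holds for $s'$. Now take any plane. If $|b|\ge1/2$, the second batch alone has loss at least $1/4$. If $|b|<1/2$, one of the two residuals $1-b\pm a_1$ is at least $1/2$. Thus the plane has loss at least $1/4$ on one of the two streams. For small $c$, this exceeds $1+\eps$ times \eqref{eq:back}.

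This gives the separation property, with $|\mathcal I|=2^{k^{p-1}}$ and $|\mathcal J|=k^{p-1}$. The data are integers, and their size and number are at most $C\kappa$.

\medskip\noindent\emph{Step 4: first batches for $\eps<\eps_0$.}
We first allow batches to be finite measures, and round them in Step~6. Take
\[
k=\lfloor\kappa^{1/(p+3)}\rfloor,\qquad M=\lfloor(\eps_0/\eps)^{1/(p+3)}\rfloor,
\]
so that $k^{p-1}M^p\asymp S$. Fix a smooth nonzero function $\chi$ supported in $(0,1)^p$ with $|\partial_y^2\chi|\le1/2$. For signs $s_{v,j}$, let cluster $v$ be the image under $T_v$ of the density
\[
1+\sum_{j\in\{0,\ldots,M-1\}^p}s_{v,j}\,(\partial_y^2\chi)\big(M(x,y)-j\big)\qquad\text{on }[0,1]^p .
\]
Its mass is $1$, and its first moments do not depend on the signs. By the Varshamov--Gilbert bound, there are $2^{ck^{p-1}M^p}$ sign arrays, any two of which differ in at least one eighth of their entries. These define $\mathcal I$.

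For two such arrays $s$ and $s'$, choose a cluster $v$ in which at least $M^p/8$ signs differ, and work in its coordinates. The difference of the two densities is $q=M^{-2}\partial_y^2\Psi$, where
\[
\Psi=\sum_j(s_{v,j}-s'_{v,j})\,\chi\big(M(x,y)-j\big).
\]
The summands have disjoint supports, so $\|q\|_2\ge c$, $\|\nabla q\|_2\le CM$ and $\|\Psi\|_2\le C$. By Plancherel's theorem, there is $A_1=A_1(p)$ such that at least half of $\int|\hat q|^2$ comes from
\[
\Omega=\{\omega\in\R^p:\ |\omega|\le A_1M,\ |\omega_p|\ge M/A_1\}.
\]
Indeed, the two excluded regions contribute at most $CA_1^{-2}$ and $CA_1^{-4}$.

Two integrations by parts give
\[
g(a,b):=\int(y-a^\top x-b)_+\,q(x,y)\,dx\,dy=M^{-2}\int\Psi(x,a^\top x+b)\,dx .
\]
The Fourier transform of $g$ in $b$, at frequency $r$, equals $-r^{-2}\hat q(-ra,r)$. The substitution $\omega=(-ra,r)$ has Jacobian $|r|^{p-1}$, and $|a|\le A_1^2$ on $\Omega$. Hence
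\[
\int_{|a|\le A_1^2}\int_\R g(a,b)^2\,db\,da\ge c\int_\Omega|\hat q(\omega)|^2|\omega_p|^{-(p+3)}d\omega\ge cM^{-(p+3)} .
\]
For these $a$, the function $g$ vanishes unless $|b|\le1+\sqrt p\,A_1^2$. So for a suitable $A_0=A_0(p)$ there is a plane $\vartheta_0$ with
\begin{equation}\label{eq:sep}
|\vartheta_0|\le A_0-1,\qquad|g(\vartheta_0)|\ge cM^{-(p+3)/2}\ge c\sqrt{\eps/\eps_0}.
\end{equation}

\noindent\emph{Step 5: the second batch.}
Let $f_s$ and $f_{s'}$ be the losses of the two first batches. By \eqref{eq:back}, their values, their gradients and the Lipschitz constants of their gradients are at most $C$ on the unit ball around $\vartheta_0$. The first moments of the two batches agree, and only cluster $v$ can have positive residuals. Therefore
\[
\partial_b(f_s-f_{s'})(\vartheta_0)=-2g(\vartheta_0).
\]

At each design point $x\in\{0,e_1,\ldots,e_{p-1}\}$, the second batch has two atoms. One has mass $1$ and residual $r_x^+\ge2$ at $\vartheta_0$. The other has mass $\kappa$ and residual $-r_x^-\le-2$. The gradient of their loss at $\vartheta_0$ is
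\[
-2\sum_x\{(1+\eta)r_x^+-r_x^-\}\,(x,1).
\]
The vectors $(x,1)$ form a basis of $\R^p$. We can thus choose $r_x^\pm\in[2,C]$ so that this gradient equals $-\nabla f_s(\vartheta_0)$. On the unit ball around $\vartheta_0$ these residuals keep their signs, so the second batch has Hessian $2(2+\eta)\sum_x(x,1)(x,1)^\top$ there.

Let $F$ and $F'$ be the total losses of the two streams. On this ball both are at most $C$, are $c$-strongly convex and have $C$-Lipschitz gradients. Moreover $\nabla F(\vartheta_0)=0$ and $|\nabla F'(\vartheta_0)|\ge2|g(\vartheta_0)|$.

Suppose that $\vartheta$ is $3\eps$-accurate for both streams. Since $F$ is convex on the whole space, $|\vartheta-\vartheta_0|\le C\sqrt\eps\le1/2$ when $\eps_0$ is small. A step of length $\sqrt\eps$ from $\vartheta$ against the gradient lowers $F'$ by at least $\sqrt\eps\,|\nabla F'(\vartheta)|-C\eps$. Accuracy allows a decrease of at most $C\eps$, so $|\nabla F'(\vartheta)|\le C\sqrt\eps$. It follows that $|\nabla F'(\vartheta_0)|\le C\sqrt\eps$. Neither this constant nor the one in \eqref{eq:sep} depends on $\eps_0$. For small $\eps_0$ we obtain a contradiction.

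\medskip\noindent\emph{Step 6: rounding.}
Return to the original coordinates and put $\Lambda=2\kappa+1/\eps$. All masses and coordinates are at most $\Lambda^C$. Each first batch has density at least $1/2$ on a sheared unit cube, so its loss at any $\beta$ is at least $\Lambda^{-C}(1+|\beta|^2)$.

In each batch separately, round the coordinates to multiples of $\delta$, and then round the mass of each resulting atom down to a multiple of $\delta^{p+1}$. This changes the loss at $\beta$ by at most $\Lambda^C\delta(1+|\beta|^2)$. Take $\delta=\Lambda^{-C'}$ with $C'$ large. Then every total loss changes by a relative amount of at most $\eps/4$, uniformly in $\beta$. An estimate that is $\eps$-accurate after rounding is $3\eps$-accurate before rounding, so the separation property persists.

Finally, divide the coordinates by $\delta$ and the masses by $\delta^{p+1}$, and read the masses as multiplicities. This does not affect loss ratios. It produces integer streams with an intercept, whose length and entries are at most $\Lambda^C\le N$. A second batch is determined by at most $2p$ such points and their multiplicities. Hence $\log|\mathcal J|\le C\log\Lambda\le C\log S$. Step~1 completes the proof.

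\subsection{Technical proofs of Corollaries~\ref{C:small}--\ref{C:qr}}

Corollary~\ref{C:small} is trivial if $\eps>\kappa$. Otherwise apply Theorem~\ref{T:lower} with $\eps'=\max(\eps,1)$ and $S=(\kappa/\eps')^{(p-1)/(p+3)}$. Either $S<C$ or $S/\log S\le B/c$. In both cases $S\le CB\log B$, which is the claim.

For Corollary~\ref{C:oracle}, apply Theorem~\ref{T:upper} with $\eps=1/(N\log N)$ and a fixed range of levels containing $\tau$. Strong convexity gives
\[
\tfrac12\min(\tau,1-\tau)\,\lambda_{\min}\Big(N^{-1}\sum_ix_ix_i^\top\Big)\,|\renew_b-\oracle_b|^2\le\eps\,\loss_b(\oracle_b).
\]
Thus $N|\renew_b-\oracle_b|^2=O_p(1/\log N)$.

For Corollary~\ref{C:qr}, the check loss is a constant multiple of $\eta|r|+r_+$. Use the streams of Step~3 above. The optimal loss is now at most $C\eta k^{p+1}$, while any plane has loss at least $1/2$ on one of the two streams. Take $k=\lfloor(c\kappa)^{1/(p+1)}\rfloor$ and apply \eqref{eq:count}.

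\end{document}
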